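# Strong Approximate Market Equilibria under Convex Indirect Utility: A Near-Linear Tâtonnement Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg, Kapoor and Khandekar gave a tâtonnement algorithm for exchange economies with convex indirect utility functions. It finds a *weak* approximate equilibrium, in which budgets are respected only in total. They asked whether a *strong* one, in which every trader nearly respects her own budget, can be reached in a near-linear number of iterations. We show that it can. For $n$ goods and traders with free disposal, our algorithm takes $O(\epsilon^{-2}n\log n\log^3(n/\epsilon))$ iterations. The bound is independent of the number of traders and of their incomes, and demand may be discontinuous.

The algorithm needs only an averaging property of aggregate demand. With a factor $1+\epsilon$ of slack in the income that defines optimality, it therefore also covers

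- economies whose aggregate demand obeys the law of demand for a known numéraire;
- economies with single-valued demand and weak gross substitutes.

In Fisher economies that obey the law of demand at fixed budgets, it does more. Budgets are met within a factor $1+\theta$, and every good worth more than $3\theta$ of the total budget clears within $1\pm\epsilon$, in a number of iterations polylogarithmic in $1/\theta$.

## 1 Introduction

In a market with $m$ traders and $n$ goods, an equilibrium asks for prices at which every trader can afford an optimal bundle and the bundles fit within the supply. An approximate equilibrium relaxes these conditions, and it matters how the error is distributed. An error of $\epsilon$ times the value of the market can far exceed the income of a small trader. This paper concerns guarantees that hold for each trader separately.

**Tâtonnement.** A tâtonnement raises the prices of over-demanded goods and lowers those of under-demanded goods. Under weak gross substitutes (WGS), the continuous process is stable [3] and discrete versions converge in polynomial time [7, 8].

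The closest work to ours is that of Garg, Kapoor and Khandekar [14]; see also the journal article with Fleischer and Saberi [10]. Their Theorem 4.2 gives a weak $(1+\epsilon)$-approximate equilibrium in $O(\epsilon^{-2}n\log n)$ iterations when indirect utilities are convex. For a strong equilibrium in a Fisher economy with incomes $\lambda_i$, they state the bound

$$O\Big(\Big(\frac{\sum_i\lambda_i}{\epsilon\min_i\lambda_i}\Big)^2 n\log n\Big).$$

This is quadratic in $m$ even for equal incomes. They leave a near-linear bound open [14, Section 5].

Later analyses treat Leontief and CES Fisher markets [6], nested versions of these [4], and linear Fisher markets, with a step size that depends on the smallest budget [22]. For homogeneous utilities with Hicksian elasticity at most $E$, the error after $t$ steps is $O((1+E^2)/t)$ [16]. An extragradient process handles variationally stable economies with bounded demand and bounded elasticity [15]. None of these covers the class of [14], where goods may be complements and demand may jump.

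**Convex programming and other approaches.** The ellipsoid method applies to Fisher markets with monotone demand [7], and an ascending-price method with aggregate queries applies to WGS markets [5]. These methods are centralized and depend only logarithmically on $1/\epsilon$. Auctions give per-trader guarantees for linear utilities [13]. Their extension to WGS demand [11] bounds the unsold value in total, and its running time depends on $m$.

**Resource Allocation Markets.** In Kelly's network model [19], the goods are links and a demand computation is a shortest-path computation. Demand is discontinuous and violates WGS. A weak equilibrium may charge a small flow many times its budget.

### 1.1 Our Contributions

Throughout, utilities are concave, bundles are non-negative and optimal bundles exhaust the budget, as in Theorem 4.2 of [14].

**Strong equilibria in near-linear time.** Add free disposal to the hypotheses of that theorem. We then obtain a strong $(1+\epsilon)$-approximate equilibrium in $O(\epsilon^{-2}n\log n\log^3(n/\epsilon))$ iterations (Corollary 4.3). This answers the question of [14], for exchange economies as well as Fisher economies. Unsold goods, worth at most an $\epsilon$ fraction of the market, are handed out in proportion to income.

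In Fisher economies that obey the law of demand at fixed budgets, which include resource allocation markets, the traders' own averaged demands already clear every good of non-negligible price (Corollary 4.4).

**A larger class of economies.** The analysis uses one inequality on aggregate demand, for either the arithmetic or the geometric mean of prices. The arithmetic case is the law of demand. It includes the monotone utilities for which [14] notes that no polynomial tâtonnement was known. The geometric case includes linear exchange economies, also left open in [14], and single-valued WGS demand. Without convex indirect utilities, optimality holds for a slightly reduced income.

**Localized prices.** The final allocation averages demands at prices that all lie within a factor $1+\theta$ of the output. The number of iterations is polylogarithmic in $1/\theta$. So if demand has elasticity at most $E$, the demand *at the output prices* is nearly feasible, at a cost polylogarithmic in $E$ (Corollary 4.5).

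Our process has memory and uses a common step size. For smooth special markets, the memoryless processes cited above can be faster. We also show that $\Omega(n)$ demand calls are necessary for deterministic algorithms, and that a centralized variant needs only $O(n\log(n/\epsilon))$.

**Techniques.** We restart multiplicative updates in a shrinking region around the previous average price. The key fact is that each restart adds to the clearing error instead of multiplying it, although there is no potential function and no strong monotonicity.

The multiplicative update and its step size come from [14, 12], and we use the standard relative-entropy analysis [2] with positive and negative weights as in [20]. Shrinking phases with additive errors are inspired by the gradual regularization of Allen-Zhu [1] and of Davis and Drusvyatskiy [9] for Euclidean convex minimization. Our localized output is a market analogue of a Goldstein stationary point; see [21].

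### 1.2 Organization

Section 2 defines the model and the averaging property. Section 3 gives economies that have the property. Section 4 presents the algorithm and its analysis. Section 5 lists open problems, and Appendix A contains three deferred proofs.

## 2 A Formulation using Averaged Prices

There are $m$ traders and $n\ge2$ goods. Trader $i$ has a convex set $\mathcal K_i\subseteq\Re^n_+$ of bundles, a concave utility $u_i$ on $\mathcal K_i$, and an endowment $w_i\in\Re^n_+$. Units are chosen so that $\sum_iw_i=\mathbf 1$. We write $\|\cdot\|$ for the $\ell_1$ norm, and $y^+,y^-\ge0$ for the positive and negative parts of a vector $y$. The indirect utility is

$$\widetilde u_i(\pi,e)=\sup\{u_i(x)\mid x\in\mathcal K_i,\ \pi\cdot x\le e\},\qquad v_i(\pi)=\widetilde u_i(\pi,\pi\cdot w_i).$$

**Assumption 2.1** *At every $\pi\in\Re^n_{++}$, each trader $i$ has an optimal bundle, and all her optimal bundles cost exactly $\pi\cdot w_i$.*

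A *demand call* at prices $p\in\Re^n_{++}$ returns an optimal bundle $x_i$, with ties broken arbitrarily. Put $X=\sum_ix_i$ and $Z=X-\mathbf 1$. Then

$$p\cdot Z=0\quad\text{and}\quad Z\ge-\mathbf 1.\tag{1}$$

Trader $i$ has *free disposal* if $x\in\mathcal K_i$ and $y\ge x$ imply $y\in\mathcal K_i$ and $u_i(y)\ge u_i(x)$. We assume this only where stated.

A *sample* $\mu$ consists of finitely many price vectors $p_r\in\Re^n_{++}$, optimal bundles $x_i(r)$ at each $p_r$ with excess demand $Z_r$, and positive weights $\alpha_r$ that sum to one. Write $\overline x_i=\sum_r\alpha_rx_i(r)$ and $\overline Z(\mu)=\sum_r\alpha_rZ_r$. We use two means of the prices. For a *numéraire* $c\in\Re^n_+\setminus\{0\}$, the arithmetic mean is

$$M(\mu)=\frac1{\omega(\mu)}\sum_r\alpha_r\frac{p_r}{c\cdot p_r},\qquad\text{where }\ \omega(\mu)=\sum_r\frac{\alpha_r}{c\cdot p_r}.$$

The factor $1/\omega(\mu)$ makes it a convex combination of the $p_r$. The geometric mean is $M(\mu)_j=\prod_rp_{rj}^{\alpha_r}$.

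**Definition 2.2 (Averageable economy)** *An economy is* averageable *for one of these means $M$ if $M(\mu)\cdot\overline Z(\mu)\ge0$ for every sample $\mu$.*

Let $\Pi_c=\{\pi\in\Re^n_{++}\mid c\cdot\pi=1\}$.

**Theorem 2.3** *An economy is averageable for the arithmetic mean with numéraire $c$ if and only if it obeys the law of demand on $\Pi_c$. That is, $(\pi-\pi')\cdot(Z-Z')\le0$ for all $\pi,\pi'\in\Pi_c$ and all excess demands $Z,Z'$ at these prices.*

**Proof:** Scaling prices does not change demand. With $\pi_r=p_r/(c\cdot p_r)$, equation (1) gives

$$\omega(\mu)\,M(\mu)\cdot\overline Z(\mu)=-\sum_{r<s}\alpha_r\alpha_s(\pi_r-\pi_s)\cdot(Z_r-Z_s).$$

So the law of demand suffices. Samples of size two show that it is necessary. ∎

## 3 Averageable Economies

### 3.1 Convex Indirect Utilities

**Theorem 3.1** *If every $v_i$ is convex on $\Pi_c$, the economy is averageable for the arithmetic mean with numéraire $c$. If every $v_i$ is a convex function of $(\ln\pi_1,\dots,\ln\pi_n)$, it is averageable for the geometric mean. In both cases $u_i(\overline x_i)\ge v_i(M(\mu))$ for every sample and every $i$.*

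**Proof:** As in [14, Lemma 4.3], concavity of $u_i$ and convexity of $v_i$ give

$$u_i(\overline x_i)\ge\sum_r\alpha_rv_i(p_r)\ge v_i(M(\mu)),$$

where we use that $v_i$ is invariant under scaling. If $\overline x_i$ cost less than $M(\mu)\cdot w_i$ at prices $M(\mu)$, it would be an optimal bundle that violates Assumption 2.1. Hence $M(\mu)\cdot(\overline x_i-w_i)\ge0$. Now sum over $i$. ∎

The first case contains the setting of [14, Theorem 4.2]. There the $v_i$ are convex on a known convex set $\Pi$ that meets every ray of the orthant. So $\Pi$ contains a multiple $e_j/c_j$ of each unit vector $e_j$, and hence contains $\Pi_c$. That theorem, like ours, is proved for non-negative bundles. Quasi-linear traders who may hold negative money need the shift sketched in [14], which we do not carry out.

The second case contains linear exchange economies, where $v_i(\pi)=\max_j\sum_la_{ij}w_{il}\,\pi_l/\pi_j$ for the utility $u_i(x)=a_i\cdot x$. Logarithmic prices are the variables of the convex program for these economies in [18].

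### 3.2 The Fisher Economy

Let buyers have fixed budgets $\lambda_i>0$ with $\sum_i\lambda_i=1$, and let Assumption 2.1 hold with income $\lambda_i$. The economy *obeys the law of demand at fixed budgets* if $(\pi-\pi')\cdot(X-X')\le0$ for all $\pi,\pi'\in\Re^n_{++}$ and all aggregate demands $X,X'$ at these prices.

We use the usual embedding in an exchange economy. Add money as good $0$. Buyer $i$ owns $\lambda_i$ units of money and derives no utility from it. A new trader, the seller, owns all other goods and has utility $x_0$. When $\pi_0=1$, the buyers demand their Fisher bundles and no money, and $Z_0=\sum_{j\ge1}\pi_j-1$. By Theorem 2.3, the law of demand at fixed budgets makes this economy averageable with $c=e_0$. Two families qualify.

- **Convex indirect utilities.** If each $\widetilde u_i(\cdot,\lambda_i)$ is convex on $\Re^n_{++}$, then Theorem 3.1 applies, because the seller's indirect utility is linear when $\pi_0=1$. This holds for utilities homogeneous of degree one [14, Theorem 3.4], which include linear, Leontief, CES and resource allocation utilities.
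- **Monotone utilities.** A smooth, concave, increasing utility obeys the law of demand if $-\frac{x\cdot\partial^2u(x)x}{\partial u(x)\cdot x}<4$ everywhere (see [24, 7]). Convexity of the indirect utility needs the stronger bound $2$ [24, Proposition 2.4].

### 3.3 Weak Gross Substitutes

A single-valued excess demand satisfies WGS if $Z_j(p)\le Z_j(p')$ whenever $p\le p'$ and $p_j=p'_j$.

**Theorem 3.2** *An economy with single-valued WGS excess demand is averageable for the geometric mean.*

The proof is in Appendix A.

## 4 A Tâtonnement Algorithm for Strong Equilibria

In a *weak* $(1+\epsilon)$-approximate equilibrium [14], we have $u_i(x_i)\ge v_i(\pi)$ for all $i$, $\sum_ix_i\le(1+\epsilon)\mathbf 1$, and $\pi\cdot\sum_ix_i\ge\pi\cdot\mathbf 1$. The next definition formalizes the stronger notion proposed in [14, Section 5].

**Definition 4.1 (Strong $(1+\epsilon)$-approximate market equilibrium)** *Prices $\pi\in\Re^n_{++}$ and bundles $x_i\in\mathcal K_i$ form a strong $(1+\epsilon)$-approximate market equilibrium if*

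1. *$u_i(x_i)\ge v_i(\pi)$ for every trader $i$;*
2. *$\pi\cdot x_i\le(1+\epsilon)\,\pi\cdot w_i$ for every trader $i$;*
3. *$1\le\sum_ix_{ij}\le1+\epsilon$ for every good $j$.*

For the arithmetic mean let $J=\{j\mid c_j=0\}$ be the set of goods outside the numéraire. For the geometric mean let $J=\emptyset$. Our main result is the following.

**Theorem 4.2** *Let the economy be averageable for a known mean $M$, and let $0<\theta\le\epsilon\le\frac12$. The algorithm in Figure 1 stops after*

$$O\big(\epsilon^{-2}\,n\log n\,\log^3(n/\theta)\big)$$

*iterations, each with one demand call per trader. It outputs $\pi\in\Re^n_{++}$ and $\overline x_i\in\mathcal K_i$ with these properties.*

*(a) The $\overline x_i$ are the averages of a sample whose prices $p$ all satisfy $p/\kappa\le\pi\le\kappa p$, where $\kappa=1+\theta/3$.*

*(b) Every trader has $\pi\cdot\overline x_i\le(1+\theta)\,\pi\cdot w_i$ and $u_i(\overline x_i)\ge\widetilde u_i\big(\pi,\frac{\pi\cdot w_i}{1+\theta}\big)$. Under either hypothesis of Theorem 3.1, with the corresponding mean, $u_i(\overline x_i)\ge v_i(\pi)$.*

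*(c) $\sum_i\overline x_i\le(1+\epsilon)\mathbf 1$ and $\pi\cdot\sum_i\overline x_i\ge\pi\cdot\mathbf 1$.*

*(d) Every good $j\in J$ with $\pi_j>\theta\|\pi\|$ has $\sum_i\overline x_{ij}\ge1-\epsilon$.*

*The price updates use only aggregate demand. In all but $O(\log n\log^3(n/\theta))$ iterations, the change in every price has the sign of that good's excess demand.*

**Corollary 4.3** *Under either hypothesis of Theorem 3.1 and free disposal, a strong $(1+\epsilon)$-approximate market equilibrium is found in $O(\epsilon^{-2}n\log n\log^3(n/\epsilon))$ iterations. In any averageable economy with free disposal, the same holds with $v_i(\pi)$ in condition 1 replaced by $\widetilde u_i(\pi,\pi\cdot w_i/(1+\epsilon))$.*

**Proof:** Apply Theorem 4.2 with both parameters equal to $\epsilon/2$, and let $\overline Z=\sum_i\overline x_i-\mathbf 1$. By (c), the unsold goods have value

$$\pi\cdot\overline Z^-=\pi\cdot\overline Z^+-\pi\cdot\overline Z\le\tfrac\epsilon2\|\pi\|.$$

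Set $x_i=\overline x_i+\frac{\pi\cdot w_i}{\|\pi\|}\overline Z^-$. No utility decreases, and trader $i$ spends at most $\frac\epsilon2\pi\cdot w_i$ more. Finally, $\sum_ix_i=\mathbf 1+\overline Z^+$. ∎

**Corollary 4.4** *Let a Fisher economy with total budget $1$ obey the law of demand at fixed budgets. Within the iteration bound of Theorem 4.2 we obtain prices $\pi$ and averaged demands $\overline x_i$ such that*

- *$\pi\cdot\overline x_i\le(1+\theta)\lambda_i$ and $u_i(\overline x_i)\ge\widetilde u_i(\pi,\lambda_i/(1+\theta))$ for every buyer;*
- *$\sum_i\overline x_{ij}\le1+\epsilon$ for every good, and $\sum_i\overline x_{ij}\ge1-\epsilon$ whenever $\pi_j>3\theta$.*

*If all $\widetilde u_i(\cdot,\lambda_i)$ are convex, then also $u_i(\overline x_i)\ge\widetilde u_i(\pi,\lambda_i)$.*

**Proof:** Use the embedding of Section 3.2, where $J$ contains every good except money. Scale the output so that $\pi_0=1$. The output $\pi$ is the arithmetic mean of the final sample, so $\sum_{j\ge1}\pi_j-1=\overline Z_0\le\epsilon$. Hence $\|\pi\|\le3$, and (b)–(d) give the claims. ∎

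**Corollary 4.5** *In Theorem 4.2, suppose that aggregate demand is single-valued and has elasticity at most a known $E\ge1$, meaning that $X(p)\le t^EX(p')$ whenever $t\ge1$ and $p/t\le p'\le tp$. Then $O(\epsilon^{-2}n\log n\log^3(nE/\epsilon))$ iterations give $\pi$ with $X(\pi)\le(1+2\epsilon)\mathbf 1$, and with $X_j(\pi)\ge1-2\epsilon$ for all $j\in J$ such that $\pi_j>\epsilon\|\pi\|/E$.*

**Proof:** Take $\theta=\epsilon/E$. By (a), $X(\pi)$ is within a factor $\kappa^E\le e^{\epsilon/3}$ of $\sum_i\overline x_i$ in every coordinate. Apply (c) and (d). ∎

### 4.1 The Algorithm

The algorithm runs in $L$ phases, with parameters

$$\beta=\frac1{100L},\qquad\eta=\beta\epsilon,\qquad T=\frac{2\ln n+3}{\eta^2},\qquad\phi=\frac\theta{nT},\qquad\rho_k=4^{1-k}.$$

Here $L$ is the least integer $L\ge2$ for which $\rho_L\le\theta\phi/6$. Since $1/\phi$ is polynomial in $n$, $1/\theta$ and $L$, we have $L=O(\log(n/\theta))$.

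In phase $k$, a price is a fixed base $b_k$, plus a markup $\rho_kq$, minus a markdown $\rho_kd$. Only goods in $J$ are marked down, and no price goes below $\phi$.

---

1. Set $b_1=\phi\mathbf 1$.
2. For $k=1,\dots,L$:
   - (a) Let $h_j=(b_{kj}-\phi)/\rho_k$ for $j\in J$, and $h_j=0$ otherwise. Set $q_j=1/n$ and $d_j=\min\{1/n,h_j\}$.
   - (b) Repeat until the values of $\sigma$ in this phase sum to at least $T$:
     - (i) Announce $p=b_k+\rho_k(q-d)$. Observe $X$, and put $Z=X-\mathbf 1$ and $\sigma=1/\max_jX_j$.
     - (ii) For each good, set $q_j\leftarrow q_j(1+\eta\sigma Z_j)$ and $d_j\leftarrow\min\{h_j,\ d_j(1-\eta\sigma Z_j)\}$.
     - (iii) If $\|q\|>1$, set $q\leftarrow(1-\beta)q$. If $\|d\|>1$, set $d\leftarrow(1-\beta)d$.
   - (c) Let $\mu_k$ be the sample of this phase, with weights proportional to $\sigma$. Set $b_{k+1}=M(\mu_k)$.
3. Output $\pi=b_{L+1}$ and the averages $\overline x_i$ of $\mu_L$.

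**Figure 1:** Tâtonnement in phases

---

Step (ii) moves each price in the direction of its own excess demand. The only other price changes are the *rescalings* in step (iii) and the changes of phase.

Define the convex sets

$$B=\{y\mid\|y^+\|\le1,\ \|y^-\|\le1,\ y_j\ge0\text{ for }j\notin J\},\qquad Q_k=\{p\ge\phi\mathbf 1\mid p-b_k\in\rho_kB\}.$$

Suppose that $b_k\ge\phi\mathbf 1$. By (1) we have $\max_jX_j\ge1$, so $|\sigma Z_j|\le1$. Since $(1+\eta)(1-\beta)\le1$, every announcement has $\|q\|\le1$, $\|d\|\le1$, $q>0$ and $0\le d\le h$. Hence all prices of $\mu_k$ lie in $Q_k$. Also $X_j\le\|p\|/\phi$ is bounded on $Q_k$, so the phase ends. The next lemma gives $b_{k+1}\ge\phi\mathbf 1$, so these facts hold in all phases by induction.

**Lemma 4.6** *We have $b_{k+1}\in Q_k$. For $k\ge2$, let $\nu$ be the union of $\mu_{k-1}$ and $\mu_k$ with all weights halved. Then $2M(\nu)-b_k\in Q_k$.*

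**Proof:** For the arithmetic mean, $b_{k+1}$ is a convex combination of points of $Q_k$. Since $c$ vanishes on $J$, we get $c\cdot b_{k+1}\ge c\cdot b_k$. Every sample satisfies $c\cdot M(\mu)=1/\omega(\mu)$, so $\omega(\mu_k)\le\omega(\mu_{k-1})$. Therefore

$$M(\nu)=(1-t)b_k+tb_{k+1},\qquad t=\frac{\omega(\mu_k)}{\omega(\mu_{k-1})+\omega(\mu_k)}\le\frac12.$$

Thus $2M(\nu)-b_k$ lies on the segment from $b_k$ to $b_{k+1}$.

For the geometric mean, $Q_k=\{p\ge b_k\mid\|p-b_k\|\le\rho_k\}$. The AM–GM inequality gives $b_k\le b_{k+1}\le\sum_r\alpha_rp_r\in Q_k$, so $b_{k+1}\in Q_k$. Moreover $M(\nu)=\sqrt{b_kb_{k+1}}$ coordinatewise, so $b_k\le2M(\nu)-b_k\le b_{k+1}$. ∎

Write $\overline Z_k=\overline Z(\mu_k)$, and define

$$G_k=\max_{p\in Q_k}\frac{(p-b_k)\cdot\overline Z_k}{\rho_k},\qquad\delta_k=\max_{p\in Q_k}\frac{p\cdot\overline Z_k}{\rho_k}.$$

These satisfy

$$b_k\cdot\overline Z_k=\rho_k(\delta_k-G_k).\tag{2}$$

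The quantity $G_k$ measures the clearing error. Indeed, $b_k$ and $b_k+\rho_ke_j$ lie in $Q_k$, so $G_k\ge0$ and $G_k\ge\overline Z_{kj}$ for all $j$. The quantity $\delta_k$ is the regret of the phase, and multiplicative updates keep it small. The next lemma links the two. What matters is that the coefficient of $G_{k-1}$ is exactly one.

**Lemma 4.7** *We have $G_1\le\delta_1+n\phi$, and for $k\ge2$,*

$$G_k\le G_{k-1}+2\delta_k+2\frac{\rho_{k-1}}{\rho_k}\delta_{k-1}.$$

**Proof:** The first claim follows from (2) and $\overline Z_1\ge-\mathbf 1$. For $k\ge2$, let $\hat p=M(\nu)$ as in Lemma 4.6. Averageability gives

$$0\le\hat p\cdot\overline Z_k+\hat p\cdot\overline Z_{k-1}.\tag{3}$$

The point $\hat p$ is the midpoint of $b_k$ and a point of $Q_k$. So by (2),

$$\hat p\cdot\overline Z_k\le\tfrac12\rho_k(2\delta_k-G_k).$$

Next let $t=\rho_k/(2\rho_{k-1})$. We have $b_k-b_{k-1}\in\rho_{k-1}B$ and $\hat p-b_k\in\frac12\rho_kB$. Since $B$ is convex, $\hat p-b_{k-1}\in(1+t)\rho_{k-1}B$. Both $\hat p$ and $b_{k-1}$ are at least $\phi\mathbf 1$, so the point $p'=(\hat p+tb_{k-1})/(1+t)$ lies in $Q_{k-1}$. Writing $\hat p=(1+t)p'-tb_{k-1}$ and using (2), we get

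$$\hat p\cdot\overline Z_{k-1}\le\rho_{k-1}\big((1+t)\delta_{k-1}-t(\delta_{k-1}-G_{k-1})\big)=\rho_{k-1}\delta_{k-1}+\tfrac12\rho_kG_{k-1}.$$

Substitute both bounds into (3) and multiply by $2/\rho_k$. ∎

The following lemma is proved after the theorem.

**Lemma 4.8** *In every phase, $\delta_k\le3\beta G_k+5\eta$. The number of rescalings in phase $k$ is at most $(2+\eta(T+1)G_k)/\beta$.*

**Proof of Theorem 4.2.** *Clearing error.* We show by induction that $G_k\le100k\eta$. This gives $G_k\le\epsilon$ for all $k\le L$.

Since $n\phi\le\eta$, the two lemmas give $(1-3\beta)G_1\le6\eta$, which settles $k=1$. For $k\ge2$, the induction hypothesis gives $\delta_{k-1}\le3\beta\epsilon+5\eta=8\eta$. Therefore

$$G_k\le100(k-1)\eta+(6\beta G_k+10\eta)+64\eta.$$

Since $600\beta k\le6$, it follows that

$$(1-6\beta)G_k\le(100k-26)\eta\le(1-6\beta)\,100k\eta.$$

In particular $\overline Z_L\le\epsilon\mathbf 1$. Averageability gives $\pi\cdot\overline Z_L\ge0$, and (c) follows.

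*Number of iterations.* In one phase, $S=\sum_r\sigma_r$ lies in $[T,T+1)$. Each iteration has $\sigma_r\max_jX_{rj}=1$. So the number of iterations in the phase is at most

$$\sum_r\sigma_r\|X_r\|=S\sum_j(1+\overline Z_{kj})\le2n(T+1).\tag{4}$$

The total is at most $2n(T+1)L=O(\epsilon^{-2}nL^3\log n)$. By Lemma 4.8, a phase has at most $200L+\epsilon^2(T+1)=O(L^2\log n)$ rescalings. This gives the claim about signs.

*Parts (a) and (b).* Let $p$ be a price vector of $\mu_L$. Both $p$ and $\pi$ lie in $Q_L$, so

$$|p_j-\pi_j|\le2\rho_L\le\tfrac13\theta\phi\le\tfrac13\theta\min\{p_j,\pi_j\}.$$

This is (a). Note that $\kappa^2\le1+\theta$. If $x$ is trader $i$'s demand at $p$, then

$$\pi\cdot x\le\kappa\,p\cdot x=\kappa\,p\cdot w_i\le\kappa^2\,\pi\cdot w_i.$$

Any $y\in\mathcal K_i$ with $\pi\cdot y\le\pi\cdot w_i/(1+\theta)$ has $p\cdot y\le\kappa\,\pi\cdot y\le\pi\cdot w_i/\kappa\le p\cdot w_i$, so $u_i(x)\ge u_i(y)$. Averaging over the sample and using concavity proves the first two claims of (b). The last claim is Theorem 3.1.

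*Part (d).* We may assume $J\ne\emptyset$, so the mean is arithmetic. We first show that $\|\pi\|\ge\frac13$.

In phase 1 we have $d=0$ and $p=\phi\mathbf 1+q$. By (1), step (ii) changes $\|q\|$ by

$$\eta\sigma\,q\cdot Z=-\eta\sigma\phi\,\mathbf 1\cdot Z\ge-\eta\phi\,\sigma\|X\|.$$

By (4), these losses total at most $2\eta\phi n(T+1)\le4\eta$. The norm $\|q\|$ starts at $1$ and exceeds $1-\beta$ after any rescaling. So $\|q\|\ge1-\beta-4\eta\ge\frac23$ throughout phase 1, and $\|b_2\|\ge\frac23$. Since $\|b_{k+1}\|\ge\|b_k\|-\rho_k$ and $\sum_{k\ge2}\rho_k\le\frac13$, we get $\|\pi\|\ge\frac13$.

Now let $j\in J$ and $\pi_j>\theta\|\pi\|$. Then $\pi_j>\theta/3\ge\phi+2\rho_L$, so $b_{Lj}\ge\phi+\rho_L$. Hence $b_L-\rho_Le_j\in Q_L$, and $-\overline Z_{Lj}\le G_L\le\epsilon$. ∎

**Proof of Lemma 4.8.** We drop the index $k$. Let $S=\sum_r\sigma_r$, let $H$ be the number of rescalings, and put

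$$A=G-\delta=-b\cdot\overline Z/\rho.$$

By (1), each iteration has $(q-d)\cdot Z=-b\cdot Z/\rho$. Summing over the phase,

$$\sum_r\sigma_r(q_r-d_r)\cdot Z_r=SA.\tag{5}$$

*Rescalings.* The mass $\|q\|+\|d\|$ starts at no more than $2$ and stays non-negative. By (5), the multiplications in step (ii) change it by $\eta SA$ in total. Truncation at $h$ does not increase it, and each rescaling removes more than $\beta$. Therefore

$$\beta H\le2+\eta SA.\tag{6}$$

Since $b_{k+1}\in Q_k$ and $b_{k+1}\cdot\overline Z\ge0$, we have $\delta\ge0$ and hence $A\le G$. This proves the second claim.

*Regret.* Let $p^*\in Q_k$ attain $G$, and put $y=(p^*-b)/\rho$. Then $y\cdot\overline Z=G$, $\|y^\pm\|\le1$ and $y^-\le h$. Consider the potential

$$\Psi=D(y^+,q)+D(y^-,d),\qquad D(a,z)=\sum_j\Big(a_j\ln\frac{a_j}{z_j}-a_j+z_j\Big)\ge0.$$

When $a_j=0$, the $j$th term is $z_j$. The potential is finite because $d_j>0$ whenever $h_j>0$. We bound its changes.

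- The $j$th term of $D$ increases with $z_j$ on $z_j\ge a_j$. So truncating $d_j$ to $h_j\ge y^-_j$ never increases $\Psi$.
- We have $D(y^\pm,\frac1n\mathbf 1)\le\ln n+1$. With the previous point, initially $\Psi\le2\ln n+2$.
- A rescaling changes $\Psi$ by at most $-\ln(1-\beta)-\beta\le\beta^2$.
- We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $(\sigma Z_j)^2\le\sigma|Z_j|$. So the multiplications in one iteration change $\Psi$ by at most
$$\eta\sigma\Big(-y\cdot Z+\eta\sum_j|y_j||Z_j|+(q-d)\cdot Z\Big).$$

By (1), $|Z_j|\le Z_j+2$, so the weighted average of $|Z_j|$ over the phase is at most $G+2$. Also $\|y\|\le2$. Summing all changes and using (5) and (6),

$$0\le2\ln n+2+\eta S\big(-G+2\eta(G+2)+A\big)+\beta(2+\eta SA).$$

Divide by $\eta S\ge\eta T=(2\ln n+3)/\eta$ to obtain

$$(1-2\eta)G\le(1+\beta)A+5\eta.$$

As $G\ge0$ and $\eta\le\beta$, this gives $A\ge(1-3\beta)G-5\eta$. Hence $\delta=G-A\le3\beta G+5\eta$. ∎

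### 4.2 The Number of Demand Calls

The dependence on $n$ in Theorem 4.2 is optimal up to logarithmic factors. The dependence on $\epsilon$ can be improved by giving up the tâtonnement rule. Both propositions are proved in Appendix A.

**Proposition 4.9** *Let $\epsilon\le1$. A deterministic algorithm that learns utilities only through demand calls needs at least $(n-3)/2$ calls to find even a weak $(1+\epsilon)$-approximate equilibrium. This holds already for one trader with a linear utility.*

**Proposition 4.10** *In an economy that is averageable for a known mean, a centralized algorithm achieves (a)–(c) of Theorem 4.2 with $\theta=\epsilon$ using $O(n\log(n/\epsilon))$ demand calls per trader. The conclusions of Corollary 4.3 then hold with this many calls.*

## 5 Conclusions and Future Work

With free disposal, a strong approximate equilibrium costs only a polylogarithmic factor more iterations than the weak one of [14]. The same algorithm handles the law of demand and gross substitutes, once it is told which mean to use.

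Three questions remain. Can a process with no phases and no rescalings achieve the same bound? Can a tâtonnement reduce the factor $\epsilon^{-2}$ while staying near-linear in $n$? Finally, part (d) covers only goods outside the numéraire, and for the other goods we rely on handing out what is unsold. We do not know whether (d) extends to all goods at the same cost.

## A Additional proofs

**Proof of Theorem 3.2.** Take a sample of size $N$. The case $N=1$ is (1), so let $N\ge2$. For $y\in\Re^N$, define prices $g(y)$ by $g_j(y)=\min_re^{y_r}p_{rj}$. Let $R_{rj}$ be the set of $y$ for which $r$ attains this minimum.

On $R_{rj}$ we have $g(y)\le e^{y_r}p_r$, with equality in coordinate $j$. So WGS and scale invariance give $Z_j(g(y))\le Z_{rj}$. Outside finitely many hyperplanes of the form $y_r-y_s=\text{const}$, all minimizers are unique, and (1) gives

$$0=g(y)\cdot Z(g(y))\le\sum_{j,r}\mathbf 1[y\in R_{rj}]\;e^{y_r}p_{rj}Z_{rj}.$$

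Multiply the right side by $e^{-\alpha\cdot y}$ and integrate over the hyperplane $y_1=0$. In the term $(j,r)$, substitute $t_s=y_s-y_r$ for $s\ne r$. This substitution has determinant $\pm1$. The coefficient of $Z_{rj}$ becomes

$$p_{rj}\prod_{s\ne r}\int_{\ln(p_{rj}/p_{sj})}^\infty e^{-\alpha_st_s}\,dt_s=p_{rj}\prod_{s\ne r}\frac{(p_{sj}/p_{rj})^{\alpha_s}}{\alpha_s}=\frac{\alpha_r\,M(\mu)_j}{\prod_s\alpha_s}.$$

Summing over $j$ and $r$ gives $M(\mu)\cdot\overline Z(\mu)\ge0$. ∎

**Proof of Proposition 4.9.** The trader owns $\mathbf 1$ and has utility $\sum_{j\in W}x_j$ for an unknown set $W$. Answer each call by spending all income on the cheapest of the $n$ goods, breaking ties by index. After $N$ calls, let $U$ consist of good 1 and all goods bought so far. Then $s=|U|\le N+1$, and the answers are valid for every $W\supseteq U$.

Scale the output so that $\|\pi\|=1$. Correctness for $W$ requires $(1+\epsilon)|W|\ge v(\pi)=\max_{j\in W}1/\pi_j$. Taking $W=U$, and then $W=U\cup\{j\}$ for each $j\notin U$, gives

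$$1\ge\frac1{1+\epsilon}+\frac{n-s}{(1+\epsilon)(s+1)}.$$

Hence $n-s\le\epsilon(s+1)\le s+1$, and $N\ge(n-3)/2$. ∎

**Proof of Proposition 4.10.** Lemmas 4.6 and 4.7 remain valid with $J=\emptyset$, for any radii with $\rho_1=1$ and any samples $\mu_k$ whose prices lie in $Q_k$. Use two phases, with

$$\phi=\frac\epsilon{4n},\qquad\rho_2=\frac{\epsilon\phi}6,\qquad\delta=\frac{\epsilon\rho_2}8.$$

If $\delta_1,\delta_2\le\delta$, then $G_2\le n\phi+3\delta+2\delta/\rho_2\le\epsilon$. Parts (a)–(c) then follow as in Theorem 4.2. We reach $\delta_k\le\delta$ by the center-of-gravity method with an accuracy certificate in the sense of [23].

Start with $P=Q_k$. Call the traders at the centroid $p_r$ of $P$. If $Z_r=0$, this single observation is a sample with $\delta_k=0$. Otherwise replace $P$ by $\{p\in P\mid p\cdot Z_r\ge0\}$. By (1), the cut passes through the centroid. Grünbaum's theorem [17] says that such a cut keeps at most a $1-1/e$ fraction of the volume of a convex body. With $\gamma=\delta\phi/4$, after $O(n\log(1/\gamma))=O(n\log(n/\epsilon))$ calls we have $\operatorname{vol}P<\gamma^n\operatorname{vol}Q_k$.

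Let $V=\max_{p\in Q_k}\min_rp\cdot Z_r$, attained at $p^*$. Points of $Q_k$ have norm at most $2$, so $|Z_{rj}|\le2/\phi$. The $\ell_1$ diameter of $Q_k$ is at most $2\rho_k$. Hence every $p\in p^*+\gamma(Q_k-p^*)$ satisfies

$$p\cdot Z_r\ge V-4\gamma\rho_k/\phi=V-\delta\rho_k\quad\text{for all }r.$$

This set has volume $\gamma^n\operatorname{vol}Q_k$, so it is not contained in $P$. Therefore $V<\delta\rho_k$. By the minimax theorem there are weights $\alpha_r$ with $\max_{p\in Q_k}p\cdot\sum_r\alpha_rZ_r=V$. The observations of positive weight form the required sample. ∎
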